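\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zs}{z^{\star}}

\begin{document}
\mainmatter

\title{Biased Stochastic Average Gradient Splitting for Monotone Inclusions and Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Biased Stochastic Average Gradient Splitting}
\institute{}
\maketitle

\begin{abstract}
We study inclusions formed by a maximal monotone operator and the gradient of an average of $n$ convex $L$-smooth functions. They underlie ADMM and primal-dual methods for empirical risk minimization. The gradient is estimated from a table of stored gradients, with an \emph{innovation weight} $\theta$ ranging from the biased SAG ($\theta=1$) to the unbiased SAGA ($\theta=n$). We prove that forward-backward splitting converges for every such weight and every maximal monotone operator, with a stepsize of order $1/L$. We then determine the cost of the bias. For condition number $\kappa$ and the best constant stepsize, the worst-case number of iterations per digit of accuracy is $\Theta(n+\kappa+\min\{n\sqrt\kappa,\,n\kappa/\theta\})$. Thus SAG, which matches SAGA in smooth minimization, can be $\sqrt n$ times slower on saddle point problems, and is never worse than that. We also show that SAG avoids this cost inside ADMM when the dual function is strongly convex.
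\end{abstract}

\section{Introduction}
A composite monotone inclusion asks for a point $z$ of a finite-dimensional Euclidean space such that
\begin{equation}
0\in\nabla f(z)+M(z),\qquad f=\frac1n\sum_{i=1}^n f_i, \label{eq:incl}
\end{equation}
where each $f_i$ is convex with an $L_i$-Lipschitz gradient and $M$ is maximal monotone. The operator is accessed through its resolvent $J_{\gamma M}=(I+\gamma M)^{-1}$. We assume that a solution $\zs$ exists, and let $L\ge\max_iL_i$. When $\nabla f+M$ is $\mu$-strongly monotone with $0<\mu\le L$, we write $\kappa=L/\mu$.

Our interest is in operators $M$ that are \emph{not} subdifferentials. They arise from saddle point problems
\begin{equation}
\min_x\max_y\ \frac1n\sum_{i=1}^n\big(f_i^{(1)}(x)-f_i^{(2)}(y)\big)+\mathcal K(x,y) \label{eq:saddle}
\end{equation}
with a convex-concave coupling $\mathcal K$. Here $z=(x,y)$, $f_i=f_i^{(1)}+f_i^{(2)}$, and $M=(\partial_x\mathcal K,\partial_y(-\mathcal K))$ has a rotational part. A standard example in machine learning is empirical risk minimization with a structured penalty,
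\begin{equation}
\min_x\ \big\{J(x)=f(x)+g(x)+\phi(Kx)\big\}, \label{eq:erm}
\end{equation}
where $g,\phi$ are proper, closed and convex and $K$ is a matrix. This includes the fused lasso and the overlapping group lasso. Dualizing $\phi$ turns (\ref{eq:erm}) into (\ref{eq:saddle}).

For large $n$, one replaces $\nabla f$ by an estimate built from stored gradients. Unbiased estimates such as SAGA \cite{saga} are known to combine well with operator splitting \cite{davis,pb,salim}. Much less is known about the biased estimate of SAG \cite{sag}, or about the family that joins the two through an innovation weight $\theta\in[1,n]$.

Morin and Giselsson \cite{mg} analyzed this family for $M=0$. Their stepsize falls to order $1/(nL)$ at intermediate weights, and they left open whether this can be avoided. They also gave numerical evidence that SAG needs such small steps when the gradients are replaced by averaged rotations. Driggs, Liang and Sch\"onlieb \cite{dls} treated $M=\partial g$, with a stepsize of order $1/(nL)$ and complexity $O(n\kappa\log(1/\epsilon))$, which is that of the full gradient method. Two questions remain for (\ref{eq:incl}). Does a biased table still allow steps of order $1/L$ when $M$ rotates the iterates? If so, how much does the bias cost?

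This paper answers both. Under uniform sampling the method converges whenever $\gamma L<n/(n+\theta-1)$, whatever $M$ is. Its worst-case mean-square convergence factor at the best constant stepsize is $\exp(-\Theta(1/T))$, where
\begin{equation}
T=\max\big\{n,\ \kappa,\ \min\{n\sqrt\kappa,\ n\kappa/\theta\}\big\}. \label{eq:T}
\end{equation}
For SAG, $T$ is of order $\kappa+n\sqrt\kappa$.

Section~\ref{sec:frame} recalls the splitting framework and the estimators. Section~\ref{sec:main} gives the method, the upper and lower bounds, and a comparison with earlier analyses. Section~\ref{sec:admm} applies the results to ADMM and primal-dual iterations, and Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Forward-Backward Framework with Stored Gradients}
\label{sec:frame}
The forward-backward method for (\ref{eq:incl}) is $z^{k+1}=J_{\gamma M}(z^k-\gamma\nabla f(z^k))$. After a change of inner product it contains the Chambolle--Pock method \cite{cp,hy} and its extension by Condat and V\~u \cite{condat,vu}. Each step costs $n$ component gradients.

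Table-based methods store a vector $t_i^k$ for each component, together with the average $v^k=\frac1n\sum_it_i^k$. They draw one index $i_k$ and replace $\nabla f(z^k)$ by
\begin{equation}
v^k+\theta\delta^k,\qquad \delta^k=\tfrac1n\big(\nabla f_{i_k}(z^k)-t_{i_k}^k\big). \label{eq:est}
\end{equation}
This estimator is called SVAG in \cite{mg} and, with a different parametrization, B-SAGA in \cite{dls}. One can read $\theta$ as an extrapolation of the stored gradients, as in \cite{lz}. Under uniform sampling the estimator is unbiased for $\theta=n$ and biased otherwise.

The analyses that give SAG a stepsize of order $1/L$ \cite{sag,mg} concern minimization, where the objective can serve as part of a Lyapunov function. An inclusion has no objective. Biased estimators have been studied in nonconvex ADMM \cite{blz} and in a forward-reflected-backward scheme \cite{tdnt}, which are different settings. The stochastic average ADMM of \cite{zk} centres its proximal term at an average of stored points, so it is also a different iteration.

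\section{Biased Stochastic Average Gradient Splitting}
\label{sec:main}
Algorithm~\ref{alg} inserts (\ref{eq:est}) into the forward-backward step, with no correction for the bias. We allow arbitrary sampling probabilities $p_i>0$ and write $p=\min_ip_i$. The parameters are required to satisfy, for some $\eta\in(0,1)$ and all $i$,
\begin{equation}
1\le\theta\le\frac1{p_i},\qquad \gamma L_i\Big(\frac1{p_i}+\theta-1\Big)\le(1-\eta)\,n. \label{eq:step}
\end{equation}

\begin{algorithm}[tb]
\caption{Forward-backward splitting with innovation weight $\theta$}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} stepsize $\gamma$, weight $\theta$, probabilities $p_1,\dots,p_n$.
\STATE {\bfseries Initialize:} $z^0\in\operatorname{dom}M$, table $t_1^0,\dots,t_n^0$, and $v^0=\frac1n\sum_it_i^0$.
\FOR{$k=0,1,\dots$}
\STATE Draw $i_k$ independently of the past, with $\Pr(i_k=i)=p_i$.
\STATE $\delta^k=\frac1n(\nabla f_{i_k}(z^k)-t^k_{i_k})$.
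\STATE $z^{k+1}=J_{\gamma M}\big(z^k-\gamma(v^k+\theta\delta^k)\big)$.
\STATE Set $t^{k+1}_{i_k}=\nabla f_{i_k}(z^k)$, keep the other entries, and set $v^{k+1}=v^k+\delta^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We assume that each $t_i^0$ is the gradient of an affine function $\ell_i^0\le f_i$. This covers a table of gradients taken at arbitrary points. It also covers the zero table when the losses are bounded below. Condition (\ref{eq:step}) has two useful special cases.
\begin{itemize}
\item With uniform sampling it allows every $\gamma<1/L$ for SAG and every $\gamma<1/(2L)$ for all $\theta\in[1,n]$.
\item With $\bar L=\frac1n\sum_iL_i$ and $p_i=(L_i+\bar L)/(2n\bar L)$, it allows SAG the stepsize $1/(4\bar L)$, with $\eta=1/2$ and $p\ge1/(2n)$.
\end{itemize}

\subsection{Convergence Analysis}
Fix any $\xi^0\in M(z^0)$ and put $r=v^0+\xi^0$. The resolvent step produces
\[
\xi^{k+1}=(z^k-z^{k+1})/\gamma-v^k-\theta\delta^k\in M(z^{k+1}).
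\]
The initial conditions enter our bounds through
\[
\Delta=\frac{\|z^0-\zs\|^2}{2\gamma}+\frac1{\eta p^2}\Big(\frac{12}n\sum_{i=1}^np_i\,(f_i-\ell_i^0)(z^0)+40\gamma\|r\|^2\Big).
\]
For example, with uniform sampling, nonnegative losses, $\ell_i^0=0$ and $\xi^0=0\in M(z^0)$, the second term is $12nf(z^0)/\eta$.

\begin{theorem}\label{th:conv}
Under (\ref{eq:step}), $z^k$ converges almost surely to a solution of (\ref{eq:incl}). Moreover, for $N\ge1$ let $\pi_j=\big(1-(1-1/\theta)^{N-j+1}\big)/N$ for $1\le j\le N$, and $\pi_0=1-\sum_{j\ge1}\pi_j$. Then for every $R>0$,
\begin{equation}
\E\sup_{\|u-\zs\|\le R}\ \sum_{j=0}^N\pi_j\big[f(z^j)-f(u)+\ip{\xi^j}{z^j-u}\big]\le\frac{7\Delta+2R^2/\gamma}{N}. \label{eq:gap}
\end{equation}
\end{theorem}
For problem (\ref{eq:saddle}), the supremum in (\ref{eq:gap}) bounds the restricted duality gap of $\sum_j\pi_jz^j$.

\begin{theorem}\label{th:lin}
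Assume (\ref{eq:step}). Let $\nabla f+M$ be $\mu$-strongly monotone with $\mu>0$, and let $M$ be $\mu_M$-strongly monotone, where $\mu_M=0$ is allowed. Put $h=\min\{\gamma\mu,1\}$. Then
\[
\E\|z^k-\zs\|^2\le16\gamma\Delta\,(1-\varrho)^k,\qquad
\varrho=\frac\eta{15}\min\big\{p,\ h,\ p\sqrt h+\theta ph+\gamma\mu_M\big\}.
\]
\end{theorem}

The proofs rest on the identity $v^{k+1}=(1-1/\theta)v^k+(v^k+\theta\delta^k)/\theta$: the table average is an exponential moving average of the estimates. We apply the same average to the pairs $(z^k,\xi^k)$ and follow the \emph{velocity} of the averaged point. Monotonicity alone prevents $M$ from making a net contribution to the resulting energy, so no objective function is needed.

Averaging monotonicity inequalities against a kernel is the idea behind Zames--Falb multipliers \cite{zf}, which were applied to first-order methods in \cite{lrp}. The term $p\sqrt h$ comes from a position--velocity cross term, a standard device in hypocoercivity \cite{villani}.

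\subsection{Optimality of the Rate}
Fix $n\ge2$, $0<\mu\le L$ and $\theta\in[1,n]$. Run Algorithm~\ref{alg} with uniform sampling and a zero table, and define
\[
\mathcal R(\gamma)=\sup\ \limsup_{k\to\infty}\big(\E\|z^k-\zs\|^2\big)^{1/k}.
\]
The supremum is over all starting points and all inclusions (\ref{eq:incl}) with nonnegative convex $L$-smooth components and $\mu$-strongly monotone $\nabla f+M$.

\begin{theorem}\label{th:low}
With $T$ as in (\ref{eq:T}),
\[
\exp\Big(-\frac{32}T\Big)\le\inf_{\gamma>0}\mathcal R(\gamma)\le\mathcal R\Big(\frac1{4L}\Big)\le\exp\Big(-\frac1{120\,T}\Big).
\]
The lower bound already holds for quadratic problems of the form (\ref{eq:saddle}) with at most two variables.
\end{theorem}

\emph{Remark}. The following heuristic, which the proofs do not use, explains the square root. Suppose $M$ turns the iterate through an angle $\omega\gg1/n$ per step. The stored gradients then point in all directions, and SAG damps the motion only at rate $\gamma\mu/(n\omega)^2$. The resolvent adds damping of order $\omega^2$. At the worst angle the sum is of order $\sqrt{\gamma\mu}/n$.

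\subsection{Further Comparison with Earlier Analyses}
Table~\ref{tab} collects the guarantees. Compared with \cite{dls}, Theorem~\ref{th:lin} covers a larger class of operators and improves the complexity by a factor of order at least $\min\{n,\sqrt\kappa\}$.

Theorem~\ref{th:conv} is consistent with the divergence observed in \cite{mg}. There the rotations are themselves sampled and stored, whereas here the table holds only gradients of convex functions.

Theorem~\ref{th:low} shows that the rate of \cite{sag} does not extend to inclusions. At $\kappa=n$, SAG needs order $n^{3/2}$ iterations per digit and SAGA needs order $n$. In general, order $n+\kappa$ is attained exactly when $\theta$ is at least of order $\min\{n,\kappa\}$. If the strong monotonicity comes from $M$, so that $\mu_M=\mu$, Theorem~\ref{th:lin} gives order $n+\kappa$ for every weight.

\begin{table}[t]
\caption{Guarantees under uniform sampling. The last column gives the order of the complexity, without the factor $\log(1/\epsilon)$.}
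\label{tab}
\centering\small
\begin{tabular}{l|c|c|c|c}
\hline
Analysis & $M$ & $\theta$ & Stepsize & Complexity\\
\hline
\cite{sag} & $0$ & $1$ & $1/(16L)$ & $n+\kappa$\\
\cite{mg} & $0$ & $[1,n]$ & down to order $1/(nL)$ & no linear rate\\
\cite{dls} & $\partial g$ & $[1,n]$ & order $1/(nL)$ & $n\kappa$\\
This paper & maximal monotone & $[1,n]$ & $1/(4L)$ & $T$ (tight)\\
\hline
\end{tabular}
\end{table}

\section{Application to ADMM and Primal-Dual Methods}
\label{sec:admm}
Consider (\ref{eq:erm}), and assume that $\mathcal L(x,y)=f(x)+g(x)+\ip{Kx}y-\phi^*(y)$ has a saddle point $\zs=(x^\star,y^\star)$. Take $\beta>0$ and a symmetric matrix $Q\succeq I/\tau$, where $\tau>0$. Let $e^k$ be the estimate (\ref{eq:est}) at $x^k$. Starting from $x^0\in\operatorname{dom}\partial g$ and $y^0\in\operatorname{dom}\partial\phi^*$, linearized ADMM reads
\begin{align}
w^{k+1}&=\operatorname{prox}_{\phi/\beta}(Kx^k+y^k/\beta),\qquad y^{k+1}=y^k+\beta(Kx^k-w^{k+1}), \label{eq:admm}\\
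x^{k+1}&=\arg\min_x\ g(x)+\ip{e^k+K^Ty^{k+1}}x+\frac\beta2\|Kx-w^{k+1}\|^2+\frac12\|x-x^k\|_Q^2.\nonumber
\end{align}
When $Q+\beta K^TK$ is a multiple of the identity, this is the Condat--V\~u iteration. Following \cite{hy,condat,vu}, we measure $z=(x,y)$ with the positive definite matrix
\begin{equation}
P=\begin{bmatrix}Q+\beta K^TK&\ K^T\\K&\ I/\beta\end{bmatrix},\qquad
\|z\|_P^2=\|x\|_Q^2+\frac1\beta\|y+\beta Kx\|^2. \label{eq:P}
\end{equation}

\begin{theorem}\label{th:admm}
Suppose that (\ref{eq:step}) holds with $\tau$ in place of $\gamma$.

(a) In the inner product given by $P$, iteration (\ref{eq:admm}) is Algorithm~\ref{alg} with $\gamma=1$ and smoothness constants $\tau L_i$. Hence $(x^k,y^k)$ converges almost surely to a saddle point. With $(\hat x,\hat y)=\sum_j\pi_jz^j$ and $\Delta$ computed in this inner product,
\[
\E\sup_{\|(x,y)-\zs\|_P\le R}\big[\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\big]\le(7\Delta+2R^2)/N.
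\]

(b) Let $\theta=1$ and $\beta K^TK\preceq Q$. Suppose that $f+g$ is $\mu_x$-strongly convex and $\phi^*$ is $\mu_y$-strongly convex, with $\mu_x,\mu_y>0$. Put $\mu=\min\{1,\ \mu_x/(3\|Q\|),\ \beta\mu_y/2\}$. Then for $k\ge1$,
\[
\E\|z^k-\zs\|_P^2\le\frac{32\Delta}p\Big(1-\frac{\min\{\eta p,\mu\}}{108}\Big)^{k-1}.
\]
\end{theorem}

For $K\ne0$, choose $p_i=(L_i+\bar L)/(2n\bar L)$, $\beta=\sqrt{\mu_x/\mu_y}/\|K\|$ and $Q=(4\bar L+2\beta\|K\|^2)I-\beta K^TK$. Part (b) then gives the SAG version of the Condat--V\~u method the complexity
\[
O\Big(\Big(n+\frac{\bar L}{\mu_x}+\frac{\|K\|}{\sqrt{\mu_x\mu_y}}\Big)\log\frac1\epsilon\Big).
\]
The term $n\sqrt\kappa$ is absent, even if all of the primal strong convexity comes from the sampled losses.

\section{Conclusion \& Future Work}
\label{sec:con}
Every estimator between SAG and SAGA can be used in forward-backward splitting with a stepsize of order $1/L$, for any maximal monotone operator. The worst-case cost of its bias is given by (\ref{eq:T}), up to absolute constants.

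The lower bound concerns mean-square rates and constant stepsizes chosen from $n$, $L$, $\mu$ and $\theta$. It leaves open whether a varying stepsize can remove the term $n\sqrt\kappa$. Another question is whether the same rate holds when a Lipschitz part of $M$ is evaluated explicitly.

\begin{thebibliography}{99}
\bibitem{blz} Bian, F., Liang, J., Zhang, X.: A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. arXiv:2012.07401 (2020)
\bibitem{cp} Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40(1) (2011)
\bibitem{cpes} Combettes, P.L., Pesquet, J.C.: Stochastic quasi-Fej\'er block-coordinate fixed point iterations with random sweeping. SIAM J. Optim. 25(2) (2015)
\bibitem{condat} Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. 158(2) (2013)
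\bibitem{davis} Davis, D.: SMART: the stochastic monotone aggregated root-finding algorithm. arXiv:1601.00698 (2016)
\bibitem{saga} Defazio, A., Bach, F., Lacoste-Julien, S.: SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. In: NIPS (2014)
\bibitem{dls} Driggs, D., Liang, J., Sch\"onlieb, C.B.: On biased stochastic gradient estimation. arXiv:1906.01133 (2019)
\bibitem{hy} He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. 5(1) (2012)
\bibitem{hlr} Hong, M., Luo, Z.Q., Razaviyayn, M.: Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. SIAM J. Optim. 26(1) (2016)
\bibitem{lz} Lan, G., Zhou, Y.: Random gradient extrapolation for distributed and stochastic optimization. SIAM J. Optim. 28(4) (2018)
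\bibitem{lrp} Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26(1) (2016)
\bibitem{mg} Morin, M., Giselsson, P.: SVAG: stochastic variance adjusted gradient descent and biased stochastic gradients. arXiv:1903.09009 (2019)
\bibitem{pb} Palaniappan, B., Bach, F.: Stochastic variance reduction methods for saddle-point problems. In: NIPS (2016)
\bibitem{rs} Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press (1971)
\bibitem{salim} Salim, A., Condat, L., Mishchenko, K., Richt\'arik, P.: Dualize, split, randomize: toward fast nonsmooth optimization algorithms. J. Optim. Theory Appl. 195 (2022)
\bibitem{sag} Schmidt, M., Le Roux, N., Bach, F.: Minimizing finite sums with the stochastic average gradient. Math. Program. 162 (2017)
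\bibitem{tdnt} Tran-Dinh, Q., Nguyen-Trung, N.: Unbiased and biased variance-reduced forward-reflected-backward splitting methods for stochastic composite inclusions. arXiv:2603.15576 (2026)
\bibitem{villani} Villani, C.: Hypocoercivity. Mem. Amer. Math. Soc. 202(950) (2009)
\bibitem{vu} V\~u, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. 38(3) (2013)
\bibitem{zf} Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6(1) (1968)
\bibitem{zk} Zhong, W., Kwok, J.: Fast stochastic alternating direction method of multipliers. In: ICML (2014)
\end{thebibliography}

\section*{Appendix: Proofs}
We first establish three lemmas and then prove the theorems in order. Write $\mathcal B_f(z,z')=f(z)-f(z')-\ip{\nabla f(z')}{z-z'}$.

\begin{lemma}\label{lem:sm}
Let $\nabla f+M$ be $\mu$-strongly monotone, $\mu\ge0$. For $\xi\in M(z)$ and $\xi'\in M(z')$,
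\[
\mathcal B_f(z,z')+\ip{\xi-\xi'}{z-z'}\ge\tfrac\mu2\|z-z'\|^2.
\]
\end{lemma}
\begin{proof}
Fix $\alpha\in(0,1)$ and let $z_\alpha=z'+\alpha(z-z')$. For $\epsilon>0$ put $y=J_{\epsilon M}(z_\alpha)$ and $\zeta=(z_\alpha-y)/\epsilon\in M(y)$. Then
\begin{equation}
(1-\alpha)\ip\zeta{y-z'}+\alpha\ip\zeta{y-z}=-\|y-z_\alpha\|^2/\epsilon. \label{eq:yos}
\end{equation}
By monotonicity the left side is at least $(1-\alpha)\ip{\xi'}{y-z'}+\alpha\ip\xi{y-z}$, a fixed affine function of $y$. Hence $y\to z_\alpha$ as $\epsilon\to0$. Strong monotonicity of $\nabla f+M$ and monotonicity of $M$ give
\[
(1-\alpha)\ip{\nabla f(y)-\nabla f(z')+\zeta-\xi'}{y-z'}+\alpha\ip{\zeta-\xi}{y-z}\ge(1-\alpha)\mu\|y-z'\|^2.
\]
By (\ref{eq:yos}) the terms in $\zeta$ have a nonpositive sum and can be dropped. Letting $\epsilon\to0$ and dividing by $\alpha(1-\alpha)$ yields
\[
\ip{\nabla f(z_\alpha)-\nabla f(z')}{z-z'}+\ip{\xi-\xi'}{z-z'}\ge\alpha\mu\|z-z'\|^2.
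\]
Integrate over $\alpha$. \qed
\end{proof}

\subsubsection*{Notation.}
Let $\E_k$ denote expectation given $i_0,\dots,i_{k-1}$. Each iterate takes finitely many values, so all expectations at a fixed time are finite. Put $q=1/\theta$, $b_k=(1-q)^k$ with $b_0=1$, and $H_i=1/p_i+\theta-1$. Then $\sum_{k\ge0}qb_k=1$. By (\ref{eq:step}),
\begin{gather}
p_i\le q,\qquad 1/p_i\le H_i\le2/p_i,\qquad \gamma L_i/n\le(1-\eta)/H_i\le p_i,\nonumber\\
p_iqH_i=p_i+(1-p_i)q=q+p_i(1-q)=1-(1-p_i)(1-q). \label{eq:H}
\end{gather}

Define probability measures on the graph of $M$ as follows. Let $\nu_{-1}$ be the unit mass at $(z^0,\xi^0)$. For $k\ge0$, let $\nu_k$ be $(1-q)\nu_{k-1}$ plus a mass $q$ at $(z^k,\xi^k)$. Denote the mean of $\nu_k$ by $(\bar z^k,\bar\xi^k)$, and set $a^k=\bar z^k-\zs$ and
\begin{equation}
\gamma G^k=\bar z^{k-1}-\bar z^k=q(\bar z^{k-1}-z^k). \label{eq:G}
\end{equation}
Both $G^k$ and $v^k+\bar\xi^k$ obey the recursion $X^{k+1}=(1-q)X^k+q(v^k+\theta\delta^k+\xi^{k+1})$. Their initial values are $0$ and $r$. Therefore
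\begin{equation}
G^k=v^k+\bar\xi^k-b_kr,\qquad s^k:=G^{k+1}-G^k-\delta^k=q(\xi^{k+1}-\bar\xi^k)+qb_kr. \label{eq:filter}
\end{equation}

Let $\ell_i^k\le f_i$ be the affine function attached to $t_i^k$. It equals $\ell_i^0$ until $i$ is drawn, and afterwards it is the tangent of $f_i$ at the point where $i$ was last drawn. Put $\ell^k=\frac1n\sum_i\ell_i^k$, whose gradient is $v^k$. Define $d_i^k=\frac1n(\nabla f_i(z^k)-t_i^k)$ and
\begin{gather*}
D_i^k=\frac{(f_i-\ell_i^k)(z^k)}n,\quad
A_i^k=\int\frac{(f_i-\ell_i^k)(z)}n\,d\nu_{k-1},\quad
B_i^k=\int\frac{\mathcal B_{f_i}(z,z^k)}n\,d\nu_{k-1},\\
m_k=\int\ip{z^k-z}{\xi^k-\xi}\,d\nu_{k-1},\qquad
C_k=\int\ip{z-\bar z^k}{\xi-\bar\xi^k}\,d\nu_k.
\end{gather*}
We write $D^k,A^k,B^k$ for the sums over $i$. All five quantities are nonnegative. For $C_k$ this follows from
\begin{equation}
C_k=\frac12\iint\ip{z-z'}{\xi-\xi'}\,d\nu_k\,d\nu_k. \label{eq:C}
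\end{equation}
Expanding the definitions gives the identity below. The inequality holds because $f_i-\ell_i^k$ is nonnegative and $L_i$-smooth:
\begin{equation}
\ip{z^k-\bar z^{k-1}}{d_i^k}=D_i^k-A_i^k+B_i^k,\qquad
\frac\gamma2\|d_i^k\|^2\le\frac{1-\eta}{H_i}D_i^k\le p_iD_i^k. \label{eq:d}
\end{equation}
The energy is
\[
\mathcal E_k=\frac\gamma2\|G^k\|^2+\sum_{i=1}^nc_iA_i^k+c_0C_k+\frac{q^2}3m_k,\qquad
c_i=\frac{1+\eta p_i\theta/2}{H_i},\quad c_0=\frac{2q}{3-2q}.
\]
Note that $c_i\le3p_i/2$ and $c_0\le2q$.

\begin{lemma}\label{lem:energy}
For $k\ge0$,
\begin{align*}
\E_k\mathcal E_{k+1}\le\mathcal E_k&-\sum_i\Big(\frac{\eta p_i^2}2A_i^k+\frac{\eta p_i^2}4D_i^k+\frac{p_iq}4B_i^k\Big)-\frac{q^2}3(m_k+C_k)\\
&-\frac\gamma2\E_k\|s^k\|^2+\gamma qb_k\E_k\ip{G^{k+1}}r.
\end{align*}
\end{lemma}
\begin{proof}
We treat the resolvent first. The definitions and (\ref{eq:C}) give
\[
\ip{z^{k+1}-\bar z^k}{\xi^{k+1}-\bar\xi^k}=m_{k+1}-C_k,\qquad
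C_{k+1}=(1-q)^2C_k+q(1-q)m_{k+1}.
\]
By (\ref{eq:G}) and (\ref{eq:filter}), $\gamma\ip{G^{k+1}}{s^k}=-q^2(m_{k+1}-C_k)+\gamma qb_k\ip{G^{k+1}}r$. The choice of $c_0$ gives
\[
-q^2(m_{k+1}-C_k)+c_0(C_{k+1}-C_k)=-\frac{q^2}{3-2q}(m_{k+1}+C_k).
\]
Expanding $\|G^k+\delta^k\|^2=\|G^{k+1}-s^k\|^2$, we obtain
\begin{align}
\frac\gamma2\|G^{k+1}\|^2+c_0C_{k+1}+\frac{q^2}3m_{k+1}\le{}&\frac\gamma2\|G^k+\delta^k\|^2+\Big(c_0-\frac{q^2}3\Big)C_k\nonumber\\
&-\frac\gamma2\|s^k\|^2+\gamma qb_k\ip{G^{k+1}}r. \label{eq:res}
\end{align}

Next we treat the sampling. Since $\delta^k=d^k_{i_k}$, equations (\ref{eq:G}) and (\ref{eq:d}) give
\begin{equation}
\frac\gamma2\E_k\|G^k+\delta^k\|^2\le\frac\gamma2\|G^k\|^2+\sum_ip_i\Big[q(A_i^k-D_i^k-B_i^k)+\frac{1-\eta}{H_i}D_i^k\Big]. \label{eq:samp}
\end{equation}
With probability $p_i$, $\ell_i^{k+1}$ is the tangent at $z^k$. Hence
\begin{equation}
\E_kA_i^{k+1}-A_i^k=-p_iqH_iA_i^k+(1-p_i)qD_i^k+p_i(1-q)B_i^k. \label{eq:A}
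\end{equation}
Multiply (\ref{eq:A}) by $c_i$, sum over $i$, and add the result to (\ref{eq:samp}). Write $\epsilon_i=\eta p_i\theta/2\le1/2$. By (\ref{eq:H}), the coefficients on the right are
\begin{align*}
A_i^k:&\quad-\epsilon_ip_iq=-\eta p_i^2/2,\\
D_i^k:&\quad\big(-\eta p_i+\epsilon_i(1-p_i)q\big)/H_i\le-\eta p_i/(2H_i)\le-\eta p_i^2/4,\\
B_i^k:&\quad\big(-q+\epsilon_ip_i(1-q)\big)/H_i\le-q/(2H_i)\le-p_iq/4.
\end{align*}
Combining this with the conditional expectation of (\ref{eq:res}) proves the lemma. \qed
\end{proof}

For any point $u$, define
\[
V_k(u)=\frac{\|\bar z^{k-1}-u\|^2}{2\gamma},\qquad
\Gamma_k(u)=\int\big[f(z)-f(u)+\ip\xi{z-u}\big]\,d\nu_k.
\]

\begin{lemma}\label{lem:dist}
On every sample path, for all $u$ and $k\ge0$,
\[
V_{k+1}(u)+\Gamma_k(u)+\frac\gamma2\|G^k\|^2\le V_k(u)+A^k+D^k+C_k+b_k\ip r{\bar z^k-u}.
\]
\end{lemma}
\begin{proof}
We have $\int f\,d\nu_k=(1-q)A^k+qD^k+\ell^k(\bar z^k)$ and $f(u)\ge\ell^k(u)$. Also $\int\ip\xi{z-u}\,d\nu_k=C_k+\ip{\bar\xi^k}{\bar z^k-u}$. With (\ref{eq:filter}), these give
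\[
\Gamma_k(u)\le A^k+D^k+C_k+\ip{G^k+b_kr}{\bar z^k-u}.
\]
By (\ref{eq:G}), $\ip{G^k}{\bar z^k-u}=V_k(u)-V_{k+1}(u)-\frac\gamma2\|G^k\|^2$. \qed
\end{proof}

\subsubsection*{Combining the lemmas.}
Abbreviate $V_k=V_k(\zs)$ and $\Gamma_k=\Gamma_k(\zs)$. Since $-\nabla f(\zs)\in M(\zs)$, Lemma~\ref{lem:sm} and Jensen's inequality give
\begin{equation}
\Gamma_k\ge\tfrac\mu2\|a^k\|^2\ge0, \label{eq:Gamma}
\end{equation}
where $\mu=0$ in the merely monotone case. Let $\lambda=\eta p^2/8\le q^2/8$ and $\Psi_k=\mathcal E_k+\lambda V_k$. Adding $\lambda$ times Lemma~\ref{lem:dist} to Lemma~\ref{lem:energy} yields
\begin{equation}
\E_k\Psi_{k+1}\le\Psi_k-\mathcal D_k+\E_kR_k, \label{eq:master}
\end{equation}
where $R_k=\gamma qb_k\ip{G^{k+1}}r+\lambda b_k\ip r{a^k}$ and
\begin{align*}
\mathcal D_k={}&\frac\eta8\sum_ip_i^2(3A_i^k+D_i^k)+\frac{pq}4B^k+\frac{q^2}3m_k+\frac{q^2}5C_k\\
&+\frac\gamma2\E_k\|s^k\|^2+\lambda\Big(\frac\gamma2\|G^k\|^2+\Gamma_k\Big).
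\end{align*}
Because $\sqrt\lambda\le q$, the term $R_k$ satisfies
\begin{equation}
R_k\le2qb_k\sqrt{\gamma\Psi_{k+1}}\,\|r\|\le qb_k\big(\Psi_{k+1}/4+4\gamma\|r\|^2\big). \label{eq:R}
\end{equation}
We absorb it with the products $\Pi_k=\prod_{j<k}(1-qb_j/2)$, which lie in $[1/2,1]$.

Finally, $G^0=0$ and $m_0=C_0=0$, while $z^k-\zs=a^{k-1}-\theta\gamma G^k$ and $\theta^2\le1/\lambda$. Thus
\begin{equation}
\Psi_0+5\gamma\|r\|^2\le\lambda\Delta,\qquad\|z^k-\zs\|^2\le(4\gamma/\lambda)\Psi_k. \label{eq:ends}
\end{equation}

\subsubsection*{Proof of Theorem~\ref{th:conv}.}
By (\ref{eq:master}) and (\ref{eq:R}),
\[
\Pi_{k+1}\E_k\Psi_{k+1}\le\Pi_k\Psi_k-\mathcal D_k/2+4qb_k\gamma\|r\|^2.
\]
Taking expectations and summing gives
\begin{equation}
\E\Psi_k\le2\lambda\Delta,\qquad\sum_{k\ge0}\E\mathcal D_k\le2\lambda\Delta. \label{eq:sum}
\end{equation}
The process $\Pi_k\Psi_k+4\gamma\|r\|^2\sum_{j\ge k}qb_j$ is a nonnegative supermartingale. So $\Psi_k$ converges almost surely, and $\mathcal D_k\to0$ almost surely by (\ref{eq:sum}). We finish with the usual quasi-Fej\'er argument \cite{rs,cpes}.

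From $\mathcal D_k\to0$ we get $\mathcal E_k\to0$ and $D^k\to0$. By (\ref{eq:G}), $z^k-\bar z^{k-1}\to0$ and $z^{k+1}-z^k\to0$. Hence $\|z^k-\zs\|$ converges. Applying this to a countable dense set of solutions shows that, almost surely, it converges for all solutions at once.

By (\ref{eq:d}), every $d_i^k\to0$. So $v^k+\theta\delta^k-\nabla f(z^k)\to0$, and therefore $\xi^k+\nabla f(z^k)\to0$. The graph of $M$ is closed, so any cluster point of the bounded sequence $z^k$ is a solution. The distance to that point converges, and its limit must be zero.

For (\ref{eq:gap}), note that $\nu_k$ gives mass $q(1-q)^{k-j}$ to the index $j$ for $1\le j\le k$. The sum in (\ref{eq:gap}) thus equals $\frac1N\sum_{k=1}^N\Gamma_k(u)$. Sum Lemma~\ref{lem:dist} over $k=1,\dots,N$. For $\|u-\zs\|\le R$ we have $V_1(u)\le2\Delta+R^2/\gamma$ and
\[
b_k\ip r{\bar z^k-u}\le qb_k\big(\gamma\theta^2\|r\|^2+V_{k+1}+R^2/(2\gamma)\big).
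\]
These bounds do not depend on $u$. Since $\mathcal D_k\ge\lambda(A^k+D^k+C_k)$, (\ref{eq:sum}) gives $\sum_k\E(A^k+D^k+C_k)\le2\Delta$ and $\E V_{k+1}\le2\Delta$. Also $\gamma\theta^2\|r\|^2\le\Delta$. The total is at most $7\Delta+2R^2/\gamma$. \qed

\subsubsection*{Proof of Theorem~\ref{th:lin}.}
Decreasing $\mu$ if necessary, assume $h=\gamma\mu\le1$. Let
\[
\rho=\eta p\sqrt h/12,\qquad\Phi_k=\Psi_k+\rho\ip{a^{k-1}}{G^k}.
\]
Since $\rho\le\sqrt\lambda/2$, we have $\Psi_k/2\le\Phi_k\le3\Psi_k/2$. The cross term changes by
\[
\ip{a^k}{G^{k+1}}-\ip{a^{k-1}}{G^k}=\ip{a^k}{\delta^k+s^k}-\gamma\|G^k\|^2.
\]
By Jensen's inequality and (\ref{eq:d}), $\gamma\|\E_k\delta^k\|^2\le\gamma\sum_ip_i\|d_i^k\|^2\le2\sum_ip_i^2D_i^k$. Two applications of Young's inequality now give
\[
\rho\,\E_k\ip{a^k}{\delta^k+s^k}\le\frac\eta8\sum_ip_i^2D_i^k+\frac\gamma2\E_k\|s^k\|^2+\Big(\frac4\eta+\frac12\Big)\frac{\rho^2}\gamma\|a^k\|^2.
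\]
The last term is at most $\lambda\mu\|a^k\|^2/4$. Using (\ref{eq:Gamma}) and (\ref{eq:master}), we get $\E_k\Phi_{k+1}\le\Phi_k-\mathcal D_k'+\E_kR_k$ with
\begin{align*}
\mathcal D_k'={}&\frac{3\eta}8\sum_ip_i^2A_i^k+\frac{q^2}5C_k+\frac{q^2}{12}m_k+\lambda\Big(\frac\gamma2\|G^k\|^2+\frac\mu4\|a^k\|^2\Big)\\
&+\Big(\frac{pq}4B^k+\frac{q^2}4m_k+\rho\gamma\|G^k\|^2\Big).
\end{align*}

We compare these five terms with the five terms of $\Psi_k$. The first three are at least $\frac{\eta p}4\sum_ic_iA_i^k$, $\frac p{10}c_0C_k$ and $\frac14\cdot\frac{q^2}3m_k$, respectively. Since $V_k\le\|a^k\|^2/\gamma+\gamma\|G^k\|^2$, the fourth satisfies
\begin{equation}
\lambda\Big(\frac\gamma2\|G^k\|^2+\frac\mu4\|a^k\|^2\Big)\ge\frac h4\,\lambda V_k. \label{eq:V}
\end{equation}
For the fifth, Lemma~\ref{lem:sm}, strong monotonicity of $M$, Jensen's inequality and (\ref{eq:G}) give
\[
B^k+m_k\ge\tfrac\mu2\theta^2\gamma^2\|G^k\|^2,\qquad m_k\ge\mu_M\theta^2\gamma^2\|G^k\|^2.
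\]
The fifth term is therefore at least
\[
\frac{pq}6(B^k+m_k)+\frac{q^2}{12}m_k+\rho\gamma\|G^k\|^2\ge\frac{\theta ph+\gamma\mu_M+\eta p\sqrt h}6\cdot\frac\gamma2\|G^k\|^2.
\]
Altogether $\mathcal D_k'\ge\frac32\varrho\Psi_k\ge\varrho\Phi_k$.

By (\ref{eq:R}) and $\Psi_{k+1}\le2\Phi_{k+1}$,
\[
\Pi_{k+1}\E\Phi_{k+1}\le(1-\varrho)\Pi_k\E\Phi_k+4qb_k\gamma\|r\|^2.
\]
Since $\varrho\le q/15$, we have $\sum_jqb_j(1-\varrho)^{-j-1}=q/(q-\varrho)\le5/4$. As $\Phi_0=\Psi_0$, the first bound in (\ref{eq:ends}) gives $\Pi_k\E\Phi_k\le(1-\varrho)^k\lambda\Delta$. Hence $\E\Psi_k\le4(1-\varrho)^k\lambda\Delta$, and the second bound in (\ref{eq:ends}) completes the proof. \qed

\subsubsection*{Proof of Theorem~\ref{th:low}.}
The stepsize $1/(4L)$ satisfies (\ref{eq:step}) with $\eta=1/2$, and Theorem~\ref{th:lin} then gives $\varrho\ge1/(120T)$. This proves the upper bound.

For the lower bound, fix $\gamma>0$ and put $p=1/n\le1/2$, $h=\gamma\mu$ and $\psi=-\ln\mathcal R(\gamma)$. We may assume $\psi>0$, and we must show $\psi\le32/T$.

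\emph{Step 1: $\psi\le2p$.} On $\mathbb R$, take $M=0$, $f_1=\frac\mu2(z-n)^2$, $f_i=\frac\mu2z^2$ for $i\ge2$, and $z^0=0$. Then $\zs=1$, and the iterate stays at $0$ until index $1$ is drawn. So $\mathcal R(\gamma)\ge1-p\ge e^{-2p}$.

If $\kappa<n$ and $\theta>\kappa/4$, then $T\le4n$ and we are done. Assume from now on that $\kappa\ge n$ or $\theta\le\kappa/4$.

\emph{Step 2: $\gamma L<2$.} Let $n_0=\lceil n/\kappa\rceil$. On $\mathbb R$, take $M=0$, $f_i=\frac L2z^2$ for $i\le n_0$, $f_i=0$ otherwise, and $z^0=1$. The average is $\mu$-strongly convex and $\zs=0$. Put $s=\gamma L$, $\sigma=sn_0p$, $u^k=\gamma v^k$ and $y^k=z^k+\theta u^k$. Then
\[
y^{k+1}=y^k-u^k,\qquad u^{k+1}=u^k+\gamma\delta^k,\qquad\E_k[\gamma\delta^k]=p(\sigma z^k-u^k).
\]
Since $\psi>0$, the sum $X=\sum_k\E(z^k)^2$ is finite. For $i\le n_0$ we have $\E(t_i^{k+1})^2=(1-p)\E(t_i^k)^2+pL^2\E(z^k)^2$, so $\sum_k\E(t_i^k)^2=L^2X$. Hence $Y=\sum_k\E z^ku^k$ and $Z=\sum_k\E(u^k)^2$ converge absolutely. Expanding the square gives
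\[
\sum_k\E(\gamma\delta^k)^2=2sp^2S,\qquad\text{where }S=\sigma X-Y.
\]
In particular $S\ge0$. Summing the expected increments of $(u^k)^2$, $y^ku^k$ and $(y^k)^2$ gives, respectively,
\[
Z-\sigma Y=spS,\qquad Z=pS+p(\theta-1)(\sigma Y-Z),\qquad1=2Y+(2\theta-1)Z.
\]
Eliminating $Y$ and $Z$, we find
\[
\sigma=pS\,(F-2s),\qquad F=\big(1-sp(\theta-1)\big)\big(2+\sigma(2\theta-1)\big).
\]
Since $\sigma>0$, this forces $F>2s$.

If $\kappa\ge n$, then $\sigma=sp$. With $x=sp(\theta-1)\ge0$ we get $F=(1-x)(2+sp+2x)\le2+sp$. If $\kappa<n$ and $\theta\le\kappa/4$, then $\sigma\le2s/\kappa$ and $F\le2+s$. In both cases $2s<2+s$. Thus $s<2$, that is, $h<2/\kappa$.

\emph{Step 3: a slow mode.} Identify $\mathbb R^2$ with $\mathbb C$. Take $f_i=\frac\mu2|z|^2$, $z^0=1$ and $M(z)=\chi z/\gamma$ with $\operatorname{Re}\chi\ge0$. Writing $\chi/\gamma=\chi_1+\mathrm i\chi_2$, this is (\ref{eq:saddle}) with $\mathcal K=\frac{\chi_1}2(x^2-y^2)-\chi_2xy$. The means $X_k=\E z^k$ and $U_k=\gamma\E v^k$ obey
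\[
(1+\chi)X_{k+1}=(1-\theta ph)X_k-(1-\theta p)U_k,\qquad U_{k+1}=phX_k+(1-p)U_k.
\]
Let $W=1+\alpha+\mathrm i\omega$ with $0\le\alpha\le p$ and $\omega\ge0$, and let $d=p-(1-p)\alpha\in(0,p]$. Define $\chi$ by
\[
1+\chi=(1-\theta ph)W-\frac{(1-\theta p)\,ph\,W^2}{1-(1-p)W}.
\]
The denominator equals $d-\mathrm i(1-p)\omega$. Since $\operatorname{Re}W^2\le(1+\alpha)^2$ and $\operatorname{Im}W^2\ge0$,
\begin{equation}
\operatorname{Re}\chi\ge\alpha-\theta ph(1+\alpha)-(1-\theta p)\,ph\,\frac{d\,(1+\alpha)^2}{d^2+(1-p)^2\omega^2}. \label{eq:chi}
\end{equation}

Suppose that $\operatorname{Re}\chi\ge0$, so that the instance is admissible. By construction, $\zeta=1/W$ is an eigenvalue of the mean recursion, with eigenvector $(1,\ ph/(\zeta-1+p))$. The initial vector $(1,0)$ is not an eigenvector, because $ph\ne0$. So if the two eigenvalues differ, $\zeta^k$ appears in $X_k$ with a nonzero coefficient. If they coincide, $X_k=(1+ck)\zeta^k$ for some constant $c$. In either case $\limsup_k|X_k|^{1/k}\ge|\zeta|$. As $\E|z^k|^2\ge|X_k|^2$,
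\begin{equation}
\psi\le\ln|W|^2\le2\alpha+\omega^2. \label{eq:psi}
\end{equation}

\emph{Step 4: two choices of $W$.} First take $\omega=0$ and $\alpha=4h$. If $\alpha\le p/2$, then $d\ge p/2$ and $1+\alpha\le5/4$. So (\ref{eq:chi}) gives $\operatorname{Re}\chi\ge4h-\frac{25}8h\ge0$, and (\ref{eq:psi}) gives $\psi\le8h$. If $\alpha>p/2$, Step~1 gives $\psi\le16h$. In both cases $\psi\le32/\kappa$.

Next take $\omega^2=3p\sqrt h$ and $\alpha=\frac32\theta ph+3p\sqrt h$. If $\alpha\le p$, then (\ref{eq:chi}) gives
\[
\operatorname{Re}\chi\ge\alpha-\tfrac32\theta ph-9p^2h/\omega^2=0,
\]
and (\ref{eq:psi}) gives $\psi\le3\alpha$. If $\alpha>p$, the same bound follows from Step~1. Since $h<2/\kappa$,
\[
\psi\le\frac{9\theta}{n\kappa}+\frac{9\sqrt2}{n\sqrt\kappa}\le\frac{22}{\min\{n\sqrt\kappa,\ n\kappa/\theta\}}.
\]
Together with $\psi\le2/n$ and $\psi\le32/\kappa$, this proves $\psi\le32/T$. \qed

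\subsubsection*{Proof of Theorem~\ref{th:admm}.}
(a) The operator $\mathcal M(x,y)=(\partial g(x)+K^Ty,\ \partial\phi^*(y)-Kx)$ is maximal monotone. The first line of (\ref{eq:admm}) gives $w^{k+1}\in\partial\phi^*(y^{k+1})$ and $w^{k+1}=Kx^k-(y^{k+1}-y^k)/\beta$. Together with the optimality condition for $x^{k+1}$, this says
\[
0\in(e^k,0)+\mathcal M(z^{k+1})+P(z^{k+1}-z^k).
\]
In the inner product of $P$, the operator $M=P^{-1}\mathcal M$ is maximal monotone. The function $z\mapsto f_i(x)$ has gradient $P^{-1}(\nabla f_i(x),0)$, and it is $\tau L_i$-smooth because $\|x\|^2\le\tau\|z\|_P^2$. So Theorem~\ref{th:conv} applies with $\gamma=1$. For $u=(x,y)$, the subgradient inequalities for $g$ and $\phi^*$ give
\[
\mathcal L(x^j,y)-\mathcal L(x,y^j)\le f(x^j)-f(x)+\ip{\xi^j}{z^j-u}_P.
\]
Jensen's inequality and (\ref{eq:gap}) give the gap bound.

(b) Now $q=\gamma=1$ and $\bar z^k=z^k$. For $k\ge1$ we have $G^k=z^{k-1}-z^k$ and $C_k=R_k=0$. Below, norms of $G^k$, $a^k$ and $d_i^k$ are $P$-norms. From (\ref{eq:P}) and $\beta K^TK\preceq Q$,
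\begin{equation}
\|y\|^2/(2\beta)\le\|z\|_P^2\le3\|x\|_Q^2+2\|y\|^2/\beta. \label{eq:norms}
\end{equation}
Thus $\nabla f+M$ is $\mu$-strongly monotone in the $P$-norm. Put $Y_k=\|y^k-y^{k-1}\|^2/\beta$. Then $Y_k\le2\|G^k\|^2$, and strong convexity of $\phi^*$ gives $2Y_k\le m_k/\mu$.

As in analyses of nonconvex ADMM \cite{hlr}, we track an augmented Lagrangian, here with the stored model $\ell^k$ in place of $f$:
\[
\Lambda_k=\ell^k(x^k)+g(x^k)+\phi(w^k)+\ip{y^k}{Kx^k-w^k}+\frac\beta2\|Kx^k-w^k\|^2-J(x^\star).
\]
In iteration $k$, the $w$-step does not increase this quantity. The $y$-step adds $Y_{k+1}$, and the table update adds $D^k_{i_k}$. The $x$-step subtracts at least $\|x^{k+1}-x^k\|_Q^2$, by strong convexity of its objective. Let $\tilde\Lambda_k=\Lambda_k+\|G^k\|^2/3-2Y_k$. By (\ref{eq:norms}), $\tilde\Lambda_{k+1}\le\Lambda_k+D^k_{i_k}$, and so
\begin{equation}
\E_k\tilde\Lambda_{k+1}\le\tilde\Lambda_k+\sum_ip_iD_i^k-\|G^k\|^2/3+m_k/\mu. \label{eq:lag}
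\end{equation}

We next bound $\tilde\Lambda_k$ itself. Let
\[
U_k=f(x^k)+g(x^k)+\phi(w^k)+\ip{y^\star}{Kx^k-w^k}-J(x^\star).
\]
The saddle point property gives $U_k\ge0$. The subgradient inequalities for $g$ at $x^k$ and for $\phi$ at $w^k$ give $U_k\le\Gamma_k$. Moreover,
\[
\Lambda_k-U_k=-D^k+\ip{y^k-y^\star}{Kx^k-w^k}+\frac\beta2\|Kx^k-w^k\|^2.
\]
Since $Kx^k-w^k=K(x^k-x^{k-1})+(y^k-y^{k-1})/\beta$, we have $\beta\|Kx^k-w^k\|^2\le\|G^k\|^2$. By (\ref{eq:d}) and Cauchy--Schwarz, $\|\sum_id_i^k\|^2\le2D^k$. The identity in (\ref{eq:d}) then gives $D^k\le A^k+\|G^k\|\sqrt{2D^k}$, so $D^k\le2A^k+2\|G^k\|^2$. Using also (\ref{eq:norms}), $\|a^k\|\le\|a^{k-1}\|+\|G^k\|$ and $c_i\ge p$, we obtain
\[
|\tilde\Lambda_k-U_k|\le2A^k+\sqrt2\,\|a^{k-1}\|\|G^k\|+9\|G^k\|^2\le\Big(\frac2p+\frac4{\sqrt\eta\,p}+18\Big)\Psi_k\le\frac{24}{\eta p}\Psi_k.
\]

Let $c=\min\{\eta p,\mu\}/48$ and $\Phi_k=\Psi_k+c\tilde\Lambda_k$. Then $\Psi_k/2\le\Phi_k\le\frac32(\Psi_k+cU_k)$. Add $c$ times (\ref{eq:lag}) to (\ref{eq:master}). The term $c\sum_ip_iD_i^k$ is absorbed by $\mathcal D_k$, and $cm_k/\mu\le m_k/48$. By (\ref{eq:Gamma}), $\Gamma_k\ge\frac\mu4\|a^k\|^2+\frac12U_k$. With (\ref{eq:V}), we get for $k\ge1$
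\begin{align*}
\Phi_k-\E_k\Phi_{k+1}&\ge\frac c3\|G^k\|^2+\frac{\eta p}4\sum_ic_iA_i^k+\frac{m_k}6+\frac\mu4\lambda V_k+\frac\lambda2U_k\\
&\ge\frac{2c}3(\Psi_k+cU_k)\ge\frac{4c}9\Phi_k.
\end{align*}
By (\ref{eq:sum}), $\E\Psi_1\le2\lambda\Delta$ and $\E U_1\le\E\Gamma_1\le2\Delta$. Since $c\le\lambda/(6p)$, it follows that $\E\Phi_1\le4\lambda\Delta/p$. Finally, (\ref{eq:ends}) gives $\|z^k-\zs\|_P^2\le8\Phi_k/\lambda$, and $4c/9=\min\{\eta p,\mu\}/108$. This proves the stated bound. \qed

\end{document}
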